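# Minimax Rates for Certifying and Selecting Policies from Imperfect Demonstration

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based imitation learning compares an agent with an expert through $n_c$ scored demonstrations, $n_u$ unlabeled demonstrations and $n_a$ samples of the agent. The known error bound for this comparison requires each sample to be large on its own. We determine how the three can be traded in two tasks: certifying that a policy matches the expert, and selecting between two policies of which one is the expert. We assume $K$ state-action pairs, unknown dynamics, exact scores and a known class prior $\alpha$. For every fixed $\alpha\le 1/3$ and large $K$, we obtain both minimax rates up to constant factors, for all sample sizes and in the worst case over the discount factor. When scores are the scarcest resource and no sample exceeds $K$, the certification rate is $(K^2/(n_cn_un_a))^{1/4}$, capped at one. This product law fails if the scores are replaced by binary labels.

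## 1 Introduction

Imitation learning (IL) trains a policy from demonstrations when no reward is available. In practice, only a fraction $\alpha$ of the demonstrations may come from an optimal policy. Wu et al. (2019) proposed to attach *confidence scores* to a small random part of the data and to leave the rest unlabeled. Their methods, 2IWIL and IC-GAIL, extend generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016), and both benefit from unlabeled data in experiments.

Their guarantees show only a limited benefit. For a fixed agent, their Theorem 4.6 bounds the error of the IC-GAIL discriminator by a sum of three terms, one per sample. For a tabular discriminator on $K$ state-action pairs, this bound has worst-case order

$$\sqrt{K/n_c}+\sqrt{K/n_u}+\alpha\sqrt{K/n_a}.$$

It therefore asks for about $K$ scores, however many unlabeled demonstrations there are.

In this work, we ask how few scores are needed for the decisions that such a comparison supports. *Certification* decides whether a given policy matches the expert or is $\varepsilon$-suboptimal. *Selection* is IL with two candidate policies, one of which is the expert. We assume exact scores and a known $\alpha$, and we make three contributions.

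- We give procedures for both tasks that reuse each score on all other occurrences of the same state-action pair.
- We prove lower bounds for all sample sizes, for $\alpha\le1/3$ and large $K$. The hard instances have an optimal expert and an effective horizon of order at least $\alpha n_c$. The upper and lower bounds match up to absolute constants, except for a factor $\alpha^{-1/4}$ in one regime.
- Under the same conditions, certification from binary labels needs at least order $\sqrt K$ labels, whatever the other two sample sizes are.

For instance, fix $\alpha$ and a small $\varepsilon$, and let $n_u=n_a=K^{0.9}$. Then order $K^{0.2}$ scores are necessary and sufficient for certification. Without unlabeled data, the number is of order $K^{0.55}$.

## 2 Related work

In this section, we review the closest results in IL and in distribution testing.

### 2.1 Statistical limits of imitation learning

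Rajaraman et al. (2020, 2021) studied minimax rates for tabular IL from expert trajectories. Li et al. (2023) added a supplementary dataset of mixed quality and showed that their weighted cloning method gains nothing from it in the tabular case. These models have no confidence scores.

### 2.2 Testing with several sources of data

When $n_u=0$ and $\alpha$ is fixed, our rates reduce to known ones. The certification rate becomes that of closeness testing with unequal samples (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). The selection rate becomes that of likelihood-free hypothesis testing (Gerber and Polyanskiy, 2022). Our contribution is the dependence on the third sample.

The closest model is due to Black and Ye (2025). Their tester observes a mixture and may ask, for samples of its choice, which component produced them. They obtain product-type trade-offs between samples and queries for identity and closeness testing. In our setting the annotated pairs are random and the annotation is a posterior probability. Proposition 4.4 shows that random binary labels cannot achieve our rates. Testing at rate $1/n$ is known when probabilities themselves can be queried (Canonne and Rubinfeld, 2014), whereas a score reveals only a ratio of two unknown probabilities.

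We use several established tools. These are the random flattening of Diakonikolas and Kane (2016), the difference-of-distances statistic analyzed by Gerber and Polyanskiy (2022), the paired perturbations of Paninski (2008), and the masking of light elements by heavy ones (Batu et al., 2013; Valiant, 2011). The new difficulty in the lower bounds is that the scores are observed with infinite precision.

## 3 Background

Consider a Markov decision process (MDP) with at most $K$ state-action pairs $x=(s,a)$, a discount factor $\gamma$ and a reward $\mathcal R(x)\in[0,1]$. Action sets may depend on the state. The normalized occupancy measure and the normalized return of a policy $\pi$ are

$$p_\pi(x)=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(x_j=x\mid\pi),\qquad J(\pi)=\sum_xp_\pi(x)\mathcal R(x).$$

Thus $|J(\pi)-J(\pi')|\le\mathrm{TV}(p_\pi,p_{\pi'})$, where TV is the total variation distance.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\mathrm{TV}\le H$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

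## 4 Limits of learning with confidence and unlabeled data

In this section, we present the procedures and then the lower bounds. The proofs are given in the Appendix.

### 4.1 Problem setting

We follow the model of Wu et al. (2019). Let $u$ be the normalized occupancy measure of an optimal policy $\pi_{\rm opt}$, and let $p_{\rm non}$ be a mixture of those of other policies. The demonstration distribution and the confidence score are

$$p=\alpha u+(1-\alpha)p_{\rm non},\qquad r(x)=\alpha u(x)/p(x).$$

The learner receives three independent i.i.d. samples:

- $n_c\ge1$ pairs from $p$ with their scores;
- $n_u\ge0$ pairs from $p$ without scores;
- $n_a\ge1$ pairs from $p_\pi$ for each candidate policy $\pi$.

It knows $\alpha$, $\gamma$, the state-action space and the candidates. It does not know the transitions or the reward.

A *certifier with accuracy $\varepsilon$* is given one candidate $\pi$. With probability at least $2/3$, it must accept if $p_\pi=u$ and reject if $J(\pi_{\rm opt})-J(\pi)\ge\varepsilon$.

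A *selector with accuracy $\varepsilon$* is given candidates $\pi_0,\pi_1$, one of which is $\pi_{\rm opt}$. With probability at least $2/3$, it must return a candidate $\pi$ with $J(\pi_{\rm opt})-J(\pi)<\varepsilon$.

Let $\varepsilon^*_{\rm cert}$ and $\varepsilon^*_{\rm sel}$ be the infima of the accuracies attainable uniformly over all instances, including all $\gamma$. Both are at most one. Define the effective sample sizes

$$n=n_c+n_u,\qquad L=\alpha n_c,\qquad N=\alpha n,\qquad M=n_a,$$

and put

$$\ell=\min\{L,K\},\quad k=\min\{L,M,K\},\quad m=\min\{N,M\},\quad t=\operatorname{median}\{N,M,K\}.$$

The two rates are

$$\rho_{\rm cert}=\frac1L+\Big(\frac{K^2}{k\,m\,t}\Big)^{1/4},\qquad \rho_{\rm sel}=\frac1L+\Big(\frac{K}{\ell\max\{N,K\}}\Big)^{1/2}+\Big(\frac{K^2}{k\,M\,t}\Big)^{1/4}.$$

### 4.2 Anchored comparison

Keeping a demonstration $x$ with probability $r(x)$ produces a sample from $u$. This can be done to an unlabeled demonstration whenever the same pair has been scored elsewhere. We describe the procedures using independent batches of Poisson size, which Appendix A.1 obtains from the given data.

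**Algorithm 1 (anchored estimates).**

1. Take $\mathrm{Poi}(n_c)$ scored pairs and keep each with probability equal to its score. Let $Y_x$ count the kept copies of $x$. Set $I_x=\mathbf 1\{Y_x\ge1\}$, and call $x$ an *anchor* if $I_x=1$.
2. Take $\mathrm{Poi}(n)$ demonstrations. Keep each copy of an anchor $x$ with probability $r(x)$, and let $\hat u_x$ be the number kept divided by $N$.
3. For a candidate with occupancy measure $q$, take $\mathrm{Poi}(M)$ of its pairs, and let $\hat q_x$ be the count of $x$ divided by $M$.

Primes denote independent repetitions of steps 2 and 3. Put $\beta=(t/\ell)\mathbf 1\{t>K\}$.

**Certification.** Let $V_x$ count $x$ in a fresh batch of $\mathrm{Poi}(\min\{M,t\})$ agent pairs and $\mathrm{Poi}(\min\{n,K\})$ demonstrations. With $W_x=1/(1+V_x)$, compute

$$T_1=\sum_xW_x\Big[\frac{Y_x}{L}(\hat u_x-2\hat q''_x)+\hat q_x\hat q'_x\Big],\qquad T_2=\sum_xI_xW_x(\hat u_x-\hat q_x)(\hat u'_x-\hat q'_x).$$

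Reject if $\max\{T_1,\beta T_2\}\ge c_1\varepsilon^2/K$, where $c_1$ is a small absolute constant.

Both statistics estimate weighted squared distances between $u$ and $q$, and both need $\hat u_x$ only at anchors. The first detects discrepancies on rare pairs, and the second detects them on frequent pairs.

**Selection.** If $M\le N$, run the certifier on $\pi_0$. Return $\pi_0$ if it accepts and $\pi_1$ otherwise.

If $M>N$, let $V_x$ count $x$ in $\mathrm{Poi}(t)$ pairs from each candidate, and set $W_x=1/(1+V_x)$. Let $\hat\Delta_x$ be the step 3 estimate for $\pi_0$ minus that for $\pi_1$. Let $\hat\Sigma_x$ be the sum of two fresh such estimates. Compute

$$T_3=\sum_xW_x\hat\Delta_x\Big(\frac{2Y_x}{L}-\hat\Sigma_x\Big),\qquad T_4=\sum_xI_xW_x\hat\Delta_x(2\hat u_x-\hat\Sigma_x).$$

Return $\pi_0$ if $T_3+\beta T_4>0$ and $\pi_1$ otherwise.

#### 4.2.1 Theoretical analysis

**Theorem 4.1.** *Let $\kappa=\alpha^{-1/4}$ if both $M<\min\{N,K\}$ and $n>K$ hold, and let $\kappa=1$ otherwise. There is an absolute constant $C$ such that, for all $\alpha\in(0,1)$, all $K$ and all sample sizes,*

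$$\varepsilon^*_{\rm cert}\le C\kappa\rho_{\rm cert},\qquad\varepsilon^*_{\rm sel}\le C\kappa\rho_{\rm sel}.$$

*The bounds remain valid if the return gap in the two definitions is replaced by $\mathrm{TV}(u,p_\pi)$.*

### 4.3 Lower bounds

The next theorem shows that no method can improve these rates.

**Theorem 4.2.** *There are absolute constants $c,K_0>0$ such that, for all $\alpha\in(0,1/3]$, all $K\ge K_0$ and all sample sizes,*

$$\varepsilon^*_{\rm cert}\ge c\min\{1,\rho_{\rm cert}\},\qquad\varepsilon^*_{\rm sel}\ge c\min\{1,\rho_{\rm sel}\}.$$

*The bounds hold for each fixed $\gamma$ with $(1-\gamma)^{-1}\ge200\max\{1,L\}$, and with three deterministic demonstrators of which exactly one is optimal.*

The main constructions encode each score by a phase on a circle. The two hypotheses differ by a small rotation, in a random direction, between this phase and the phase that governs one of the samples. The score alone carries no information about the rotation, even at infinite precision. Information arises only when a scored pair coincides with further draws.

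**Corollary 4.3 (product law).** *Let $\alpha\le1/3$, $K\ge K_0$, $n_c\le n_u$, $n_c+n_u\le K$ and $\alpha n_c\le n_a\le K$. Then*

$$\varepsilon^*_{\rm cert}\asymp\min\Big\{1,\Big(\frac{K^2}{\alpha^2\,n_c\,n_u\,n_a}\Big)^{1/4}\Big\}.$$

*The same holds for $\varepsilon^*_{\rm sel}$ if, in addition, $n_a\le\alpha(n_c+n_u)$.*

Indeed, in this range $\kappa=1$, $k=L$ and $mt=NM\le K^2$. The fourth-root term is therefore at least $L^{-1/4}$. It dominates the other terms if $L\ge1$, and it exceeds one otherwise.

**Proposition 4.4 (binary labels).** *Let $\alpha\le1/3$ and $K\ge K_0$. Suppose each score is replaced by an independent label with law $\mathrm{Bernoulli}(r(x))$. Then $\varepsilon^*_{\rm cert}\ge c\min\{1,(K/L^2)^{1/4}\}$ for all $n_u$ and $n_a$.*

### 4.4 Discussion

We now interpret the rates for a fixed $\alpha\le1/3$.

**Role of unlabeled data:** In the range of Corollary 4.3, multiplying $n_u$ by any factor is worth as much for certification as multiplying $n_c$ by that factor. Selection has a threshold: $\rho_{\rm sel}$ does not depend on $n_u$ until $N$ exceeds $\min\{M,K\}$. Beyond the threshold, the gain can be polynomial. With $n_a=K^{0.7}$ and a small fixed $\varepsilon$, selection needs order $K^{0.6}$ scores when $n_u=0$, and order $K^{0.3}$ when $n_u=K$.

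**Role of confidence data:** When the other two samples are large enough, order $1/(\alpha\varepsilon)$ scores are necessary and sufficient for both tasks, regardless of $K$. Certification from binary labels needs at least order $\sqrt K/(\alpha\varepsilon^2)$ labels. The estimation bound for IC-GAIL uses only that the annotations lie in $[0,1]$ and have conditional mean $r(x)$. By Proposition 4.4, no analysis based on these two properties alone can reach $\rho_{\rm cert}$.

**Influence of the class prior:** Outside the regime where $\kappa>1$, the prior acts only by multiplying the two demonstration counts by $\alpha$. Inside that regime, we leave a factor of at most $\alpha^{-1/4}$ undetermined.

## 5 Conclusion

In this work, we determined the minimax rates of certification and two-policy selection in finite MDPs, for exact scores and a fixed, known class prior $\alpha\le1/3$. Unlabeled demonstrations can reduce the number of scores by polynomial factors, and the lower bounds show where this reduction ends. The rates for noisy scores, for an unknown prior, for short horizons and for selection from large policy classes remain open.

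## A Proof for the upper bounds

### A.1 Preliminaries

Each procedure uses at most eight batches. We take them from disjoint parts of the data, drawing demonstration batches from the larger of the two demonstration sets. We run the procedure with $n_c,n,n_a$ multiplied by $10^{-4}$. By Markov's inequality, the data suffice with probability at least $0.99$. This rescaling changes the effective sample sizes only by absolute factors, so we suppress it.

For the analysis, define $\hat u_x$ at every $x$ by the same thinning, although it is used only at anchors. Then

$$Y_x\sim\mathrm{Poi}(Lu_x),\qquad N\hat u_x\sim\mathrm{Poi}(Nu_x),\qquad M\hat q_x\sim\mathrm{Poi}(Mq_x).$$

All counts are independent across pairs and batches.

For selection with $M>N$, let $q$ be the occupancy measure of the candidate other than the expert. Write

$$\Delta_x=u_x-q_x,\qquad a_x=1+\mathbb EV_x,\qquad s=\varepsilon^2/K.$$

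We may assume $\varepsilon\le1$. Both choices of $V_x$ satisfy

$$a_x\le1+t(u_x+q_x)+Kp_x.\tag{1}$$

**Lemma A.1.** *We have $\mathbb EW_x^2\le8/a_x^2$. For fixed $z_x\ge0$, with probability at least $0.99$,*

$$\sum_xW_xz_x\ge\frac1{100}\sum_x\frac{z_x}{a_x}.$$

*Proof.* Let $\lambda=a_x-1$. Since $W_x^2\le2/((V_x+1)(V_x+2))$, we have $\mathbb EW_x^2\le\min\{1,2/\lambda^2\}\le8/a_x^2$.

By the Cauchy–Schwarz inequality,

$$\Big(\sum_x \frac{z_x}{a_x}\Big)^2\le\Big(\sum_x W_xz_x\Big)\Big(\sum_x \frac{z_x}{W_xa_x^2}\Big).$$

The last factor has mean $\sum_x z_x/a_x$, so Markov's inequality gives the claim. ∎

**Lemma A.2.** *Suppose $\mathrm{TV}(u,q)\ge\varepsilon$ and $L\varepsilon\ge800$. Let $S_I=\sum_xI_x\Delta_x^2/a_x$. At least one of the following holds.*

1. *There is a set $G\subseteq\{x:\Delta_x>0\}$ with $\sum_G\Delta_x\ge\varepsilon/2$ and $\sum_Ga_x\le4K$.*
2. *We have $t>K$, and $\beta S_I\ge s/12800$ with probability at least $0.98$.*

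*Proof.* The positive $\Delta_x$ sum to at least $\varepsilon$. At those pairs, Eq. (1) gives $a_x\le1+2tu_x+Kp_x$. If $t\le K$, case 1 holds with $G=\{\Delta_x>0\}$.

Let $t>K$. The set $\{\Delta_x>0,\ u_x\le1/t\}$ satisfies $\sum a_x\le4K$. If case 1 fails, the set $G'=\{\Delta_x>0,\ u_x>1/t\}$ therefore has $D:=\sum_{G'}\Delta_x\ge\varepsilon/2$.

Put $\iota_x=\mathbb EI_x=1-e^{-Lu_x}$, so that $1/\iota_x-1\le1/(Lu_x)$. The sum $\sum_{G'}I_x\Delta_x/\iota_x$ has mean $D$ and variance at most $\sum_{G'}\Delta_x^2/(Lu_x)\le D/L$. By Chebyshev's inequality, it is at least $\varepsilon/4$ with probability at least $0.99$. Moreover,

$$\mathbb E\sum_{G'}\frac{I_xa_x}{\iota_x^2}\le\sum_{G'}(3tu_x+Kp_x)\Big(1+\frac1{Lu_x}\Big)\le4t\Big(1+\frac KL\Big)\le\frac{8tK}{\ell}.$$

This second sum is thus at most $800tK/\ell$ with probability at least $0.99$. On both events, the Cauchy–Schwarz inequality gives $S_I\ge(\varepsilon/4)^2\ell/(800tK)$. ∎

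### A.2 Proof of Theorem 4.1 for certification

Let $\tau=\max\{\min\{M,t\},\,\alpha\min\{n,K\}\}$. Then $m\le\tau\le t$. If $M\ge t$, then $\tau=t$. Otherwise $t=\min\{N,K\}>M$ and $\tau\ge\min\{N,\alpha K\}$. In all cases $\tau\ge t/\kappa^4$.

It therefore suffices to prove correctness when

$$L\varepsilon\ge C'\quad\text{and}\quad km\tau s^2\ge C'\tag{2}$$

for a large absolute constant $C'$. These conditions imply

$$k\ge1\quad\text{and}\quad kms\ge\sqrt{C'}.\tag{3}$$

Indeed, $L\ge1$. If $t\le K$, then $\tau s\le1$, so $M^2\ge kms\ge C'$. If $t>K$, then $\tau=t=m$ and $k=\ell\ge1$, so $(kms)^2\ge km\tau s^2$.

Put $v_x=\min\{u_x,q_x\}$. Since $p\ge\alpha u$, we have $a_x\ge\max\{1,\tau v_x,mq_x\}$. Hence

$$\sum_x\frac{u_xq_x}{a_x^2}\le\frac2\tau,\qquad\sum_x\frac{v_x^3}{a_x^2}\le\frac1{m\tau},\qquad\frac{q_x}{a_x}\le\frac1m.\tag{4}$$

**The statistic $T_1$.** Pairs with $u_x\gg q_x$ can give $T_1$ a large variance, so we bound it from below by a truncated statistic. Let $\Gamma\ge1$ be a large absolute constant and let $\zeta=\varepsilon/(8K)$. Define

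$$\tilde u_x=\begin{cases}u_x,&u_x>\Gamma/k,\\ \min\{u_x,\,2q_x+\zeta a_x\},&u_x\le\Gamma/k.\end{cases}$$

Thin the count $N\hat u_x$ to have mean $N\tilde u_x$, and call the resulting statistic $\tilde T_1$. Then $T_1\ge\tilde T_1$, with equality when $u=q$.

The bracket at $x$ in $\tilde T_1$ has mean $z_x=u_x(\tilde u_x-2q_x)+q_x^2$. This equals either $\Delta_x^2$ or $\zeta a_xu_x+q_x^2$, so it is nonnegative. Dropping the index, the variance of the bracket is

$$\mathcal V=\frac uL(\tilde u-2q)^2+\Big(u^2+\frac uL\Big)\Big(\frac{\tilde u}N+\frac{4q}M\Big)+\frac{2q^3}M+\frac{q^2}{M^2}.$$

We bound it in three cases, using $L\ge k$ and $N,M\ge m\ge k$.

- If $u\le2q$, then $\tilde u=u$ and $z=\Delta^2$. Since $q^3\lesssim v^3+qz$ and $q^2\lesssim uq+z$,
$$\mathcal V\lesssim\frac{q^3}k+\frac{q^2}{km}\lesssim\frac{v^3+qz}k+\frac{uq+z}{km}.$$
- If $u>2q$ and $u>\Gamma/k$, then $z\ge u^2/4$, so
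$$\mathcal V\lesssim \frac{u^3}k+\frac{u^2}{km}\lesssim \frac{z^2}\Gamma+\frac z{km}.$$
- If $2q<u\le\Gamma/k$, then $0\le\tilde u-2q\le\zeta a$, $u(\tilde u-2q)\le z$ and $v=q$, so
$$\mathcal V\lesssim\frac{\zeta az}L+\frac{\Gamma(z+uq)}{km}+\frac{v^3}k.$$

Let $S=\sum_xz_x/a_x$. Conditioning on $W$ and then applying Lemma A.1 and Eq. (4), we obtain

$$\mathbb E\Big(\tilde T_1-\sum_xW_xz_x\Big)^2\le8\sum_x\frac{\mathcal V_x}{a_x^2}\lesssim\frac\Gamma{km\tau}+S\Big(\frac\Gamma{km}+\frac\zeta L\Big)+\frac{S^2}\Gamma.\tag{5}$$

Note that $\zeta/L=s/(8L\varepsilon)$. Choose first $\Gamma$ and then $C'$ large. By Eqs. (2) and (3), the right-hand side of Eq. (5) is then an arbitrarily small constant multiple of $(S+s)^2$.

If $u=q$, then $S=0$, and so $T_1<c_1s$ with probability at least $0.99$.

In case 1 of Lemma A.2, every $x\in G$ satisfies

$$\frac{z_x}{a_x}\ge\min\Big\{\frac{\Delta_x^2}{a_x},\zeta\Delta_x\Big\}\ge\zeta\Delta_x-\frac{\zeta^2a_x}4.$$

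Thus $S\ge\zeta\varepsilon/2-\zeta^2K\ge s/32$. By Lemma A.1 and Eq. (5), $T_1\ge S/200\ge s/6400$ with probability at least $0.98$.

**The statistic $T_2$.** This is used only when $t>K$, in which case $t=\tau=m$ and $k=\ell$. Since $\mathbb E\sum_xI_x\le\ell$, we have $\sum_xI_x\le100\ell$ with probability at least $0.99$. Condition on such an $I$.

The difference $\hat u_x-\hat q_x$ has mean $\Delta_x$ and variance $\sigma_x^2\le(2q_x+|\Delta_x|)/m$. The product of two independent copies has variance $2\Delta_x^2\sigma_x^2+\sigma_x^4$. Using $q_x/a_x\le1/m$ and $\sum_x I_x|\Delta_x|^3/a_x^2\le S_I^{3/2}$, we get

$$\mathbb E\Big[\Big(T_2-\sum_xI_xW_x\Delta_x^2\Big)^2\,\Big|\,I\Big]\lesssim\frac{S_I}{m^2}+\frac{S_I^{3/2}}m+\frac\ell{m^4}.$$

After multiplication by $\beta^2=m^2/\ell^2$, the right-hand side becomes

$$\frac{\beta S_I}{\ell m}+\frac{(\beta S_I)^{3/2}}{\sqrt{\ell m}}+\frac1{\ell m^2}.$$

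By Eqs. (2) and (3), this is an arbitrarily small multiple of $(\beta S_I+s)^2$.

If $u=q$, it follows that $\beta T_2<c_1s$ with probability at least $0.98$. In case 2 of Lemma A.2, Lemma A.1 gives $\beta T_2\ge\beta S_I/200\ge s/(200\cdot12800)$ with probability at least $0.95$.

Taking $c_1=10^{-7}$ and a union bound completes the proof. ∎

### A.3 Proof of Theorem 4.1 for selection

If $\mathrm{TV}(p_{\pi_0},p_{\pi_1})<\varepsilon$, either answer is correct, so assume otherwise. If $M\le N$, then $\rho_{\rm cert}\le\rho_{\rm sel}$, and the claim follows from Appendix A.2.

Let $M>N$. Then $k=\ell$, $t\le M$ and $a_x=1+t(u_x+q_x)$. For large $C$, the assumption $\varepsilon\ge C\rho_{\rm sel}$ gives

$$L\varepsilon\ge C',\qquad\ell Mts^2\ge C',\qquad\ell ts\ge\sqrt{C'}.\tag{6}$$

When $M\ge K$, the last inequality comes from the middle term of $\rho_{\rm sel}$, because $t=\max\{N,K\}$. When $M<K$, it follows from the second inequality, because $t=M$ and $\ell\ge1$.

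By symmetry, assume $\pi_0=\pi_{\rm opt}$. Each of $\hat\Delta_x$, $2Y_x/L-\hat\Sigma_x$ and $2\hat u_x-\hat\Sigma_x$ has mean $\Delta_x$. Their variances are at most constant multiples of $(u_x+q_x)/M$, $(u_x+q_x)/L$ and $(u_x+q_x)/N$, respectively. The first is independent of the other two.

Let $S=\sum_x\Delta_x^2/a_x$. Since $(u_x+q_x)/a_x\le1/t$, Lemma A.1 gives

$$\mathbb E\Big(T_3-\sum_xW_x\Delta_x^2\Big)^2\lesssim\frac S{Lt}+\frac1{LMt}.$$

If $\beta>0$, then $t=N$. Conditionally on an $I$ with $\sum_xI_x\le100\ell$,

$$\beta^2\,\mathbb E\Big[\Big(T_4-\sum_xI_xW_x\Delta_x^2\Big)^2\,\Big|\,I\Big]\lesssim\beta^2\Big(\frac{S_I}{t^2}+\frac\ell{t^3M}\Big)=\frac{\beta S_I}{\ell t}+\frac1{\ell Mt}.$$

Apply Eq. (6), Chebyshev's inequality and Lemma A.1 to each statistic. With probability at least $0.95$,

$$T_3+\beta T_4\ge\frac{S+\beta S_I}{200}-10^{-7}s.$$

In case 1 of Lemma A.2, the Cauchy–Schwarz inequality gives $S\ge s/16$. In case 2, $\beta S_I\ge s/12800$ with probability at least $0.98$. In both cases the right-hand side is positive. ∎

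## B Proof for the lower bounds

### B.1 A family of MDPs

The initial state $s_0$ has actions $0,1,2$. All other states are absorbing and have one action. They consist of two states $s_+,s_-$ and $B$ blocks of at most four states. Unless stated otherwise, $B=\lfloor(K-5)/4\rfloor$. The policy $\pi_j$ takes action $j$, which leads to an absorbing state drawn from $\mu_j$.

The demonstrators $\pi_0,\pi_1,\pi_2$ have weights $\alpha,\alpha,1-2\alpha$. The expert is $\pi_y$ for a hidden $y\in\{0,1\}$. The candidate for certification is $\pi_0$, and the candidates for selection are $\pi_0$ and $\pi_1$.

An instance is specified by $y$ and by nonnegative vectors $\mu_0,\mu_1,\nu$ on the block states. Write $|\cdot|$ for total mass on the blocks. We require

$$\nu\ge\mu_0+\mu_1\quad\text{and}\quad|\nu|\le1/6.$$

For $j=0,1$, put the remaining mass of $\mu_j$ on $s_+$. Let $\bar p$ equal $\alpha\nu$ on the blocks and $2.2\,\alpha\mu_y(s_+)$ on $s_+$, with its remaining mass on $s_-$. Define

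$$\mu_2=\frac{\bar p-\alpha\mu_0-\alpha\mu_1}{1-2\alpha}.$$

This is a distribution, because $1.2\mu_y(s_+)\ge1\ge\mu_{1-y}(s_+)$ and $\bar p(s_-)\ge1-2.4\alpha\ge0.2$. Its mass outside $s_-$ is at most $0.4\alpha/(1-2\alpha)\le0.4$.

A demonstration conditioned to lie outside $s_0$ has law $\bar p$. The score is $\mu_y/\nu$ on the blocks, $1/2.2$ on $s_+$ and $0$ on $s_-$.

Let the reward be $0$ at $s_0$ and $s_-$, and $\frac12+\frac12\mathbf 1\{\mu_y>\mu_{1-y}\}$ elsewhere. Then

$$J(\pi_y)\ge\frac\gamma2>J(\pi_2),\qquad J(\pi_y)-J(\pi_{1-y})=\frac\gamma2\mathrm{TV}(\mu_0,\mu_1).$$

Hence $\pi_y$ is the unique optimal policy whenever $\mu_0\ne\mu_1$.

### B.2 Reduction to one block

Draw $y$ uniformly. Given $y$, draw the blocks i.i.d. from a prior with $\nu\ge\mu_0+\mu_1$.

Consider $\mathrm{Poi}(500n_c)$ scored draws and $\mathrm{Poi}(500n_u)$ unlabeled draws from $\bar p$, together with $\mathrm{Poi}(500n_a)$ draws from $\mu_j$ for each candidate $j$. The draws in a block form Poisson processes whose intensities depend only on that block. Let $P_y$ be their law under the prior, including the scores and any extra information that we choose to reveal.

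**Lemma B.1.** *Let $(1-\gamma)^{-1}\ge200\max\{1,L\}$. No procedure has accuracy $\varepsilon$ if the following conditions hold for both values of $y$.*

1. *With probability at least $0.98$, $|\nu|\le1/6$ and $\mathrm{TV}(\mu_0,\mu_1)\ge4\varepsilon$.*
2. *The means of $|\nu|$, $|\mu_y|$ and each candidate's $|\mu_j|$ are at most $1/6$ and do not depend on $y$. Moreover,*
$$N\big(\operatorname{Var}|\nu|+\operatorname{Var}|\mu_y|\big)+M\sum_{\text{candidates }j}\operatorname{Var}|\mu_j|\le c_2$$
*for a sufficiently small absolute constant $c_2$.*
3. *$B\,H^2(P_0,P_1)\le0.01$.*

*Proof.* On the event in condition 1, a procedure with accuracy $\varepsilon$ identifies $y$ with probability at least $2/3$. We simulate its input from the block data alone.

A scored draw equals $(s_0,0)$ or $(s_0,1)$ with total probability at most $2L(1-\gamma)\le0.01$. All other draws at $s_0$ can be generated without knowing the instance. By Chebyshev's inequality, the Poisson samples contain enough points for the remaining draws, except with probability $0.01$.

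It remains to simulate the counts at $s_+$ and $s_-$, whose scores are constants. Their intensities are affine in the masses appearing in condition 2. Replace those masses by their means. We have $H^2(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda$, as well as $\mu_j(s_+)\ge5/6$ and $\bar p(s_-)\ge0.2$. The replacement therefore costs $O(\sqrt{c_2})\le0.01$ in expected total variation.

Thus $y$ can be guessed from the block data with probability at least $2/3-0.05>0.6$. Condition 3 gives $\mathrm{TV}(P_0^{\otimes B},P_1^{\otimes B})\le0.1$, which allows a success probability of at most $0.55$. ∎

### B.3 Proof of Theorem 4.2

It suffices to prove the bound for each term of the rates separately.

**Step 1: the term $1/L$.** Use one block with $\mu_0=(\delta,0)$, $\mu_1=(0,\delta)$ and $\nu=(\delta,\delta)$. The laws $P_0$ and $P_1$ agree unless a scored draw falls in the block, so $H^2(P_0,P_1)\lesssim L\delta$. Lemma B.1 applies to both tasks with $\delta\asymp\min\{1,1/L\}$.

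This proves the theorem when $L<1$. From now on $L\ge1$, and hence $k\ge1$.

**Step 2: four priors.** Let

$$f(\theta)=\frac{2+\cos\theta}4,\qquad g(\theta)=(2+\cos\theta,\ 2-\cos\theta).$$

A block has two states, a scale $b$, an independent uniform sign $\sigma$ and a perturbation size $\delta\le1/2$.

| Prior | Phase | Candidate masses | $\nu$ |
|---|---|---|---|
| I | $\theta$ uniform on the circle | $\mu_y=bg(\theta)$, $\mu_{1-y}=bg(\theta+\sigma\delta)$ | $(6b,6b)$ |
| II | $\theta=\pi/2$ | as in I | $(6b,6b)$ |
| III | $\phi$ with density $c_3/f(\phi)$ on the circle | $\mu_0=(b,0)$, $\mu_1=\big(bf(\phi)/f(\phi+\sigma\delta),\,0\big)$ | $4bg(\phi)$ |
| IV | $\theta=\pi/2$ | $\mu_0=bg(\theta)$, $\mu_1=bg(\theta+\sigma\delta)$ | $3\mu_y$ |

Here $c_3$ is the normalizing constant. Priors III and IV are used only for certification, so $\pi_1$ is not rolled out under them.

In every row $\nu\ge\mu_0+\mu_1$. All block totals are fixed multiples of $b$, except that of $\mu_1$ under prior III. That total is $b(1+O(\delta))$, and its mean is $b\int c_3/f(\phi+\sigma\delta)\,d\phi=b$.

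Let $\eta$ be a small absolute constant and let $\bar m=\max\{N,M\}$. A *light* block has $b=\eta/B$. If $\bar m>B$, all blocks are light. If $\bar m\le B$, each block is instead *heavy* with probability $\bar m/(2B)$, independently. A heavy block has $b=\eta/\bar m$, and its $\delta$ is replaced by $0$.

We verify conditions 1 and 2 of Lemma B.1. The mean of $|\nu|$ is $O(\eta)$, so $|\nu|\le1/6$ with probability at least $0.99$. Next,

$$|\cos(\theta+\sigma\delta)-\cos\theta|=2\sin(\delta/2)\,|\sin(\theta+\sigma\delta/2)|.$$

Each block therefore contributes at least a constant multiple of $\eta\delta/B$ to $\mathrm{TV}(\mu_0,\mu_1)$, with probability bounded below by an absolute constant. For large $K_0$, we get $\mathrm{TV}(\mu_0,\mu_1)\gtrsim\eta\delta$ with probability at least $0.99$.

If $\bar m\le B$, each variance in condition 2 is $O(\eta^2/\bar m)$. If $\bar m>B$, the only nonzero variance is $\operatorname{Var}|\mu_1|\lesssim\eta^2\delta^2/K$ under prior III. So condition 2 holds for small $\eta$, provided that $N\delta^2\le K$ under prior III.

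**Step 3: information in a light block.** Let $F_\theta$ be the law of $h$ independent positions, each equal to the first state with probability $f(\theta)$. Put $\bar F_\theta=(F_{\theta+\delta}+F_{\theta-\delta})/2$ and

$$\xi_\sigma=\frac{f(\theta+\sigma\delta)-f(\theta)}{\sqrt{f(\theta)(1-f(\theta))}}.$$

Then $|\xi_\sigma|\le\delta$ and $|\mathbb E\xi_\sigma|\le\delta^2|\cos\theta|$. With an independent sign $\sigma'$,

$$\chi^2(\bar F_\theta\|F_\theta)=\mathbb E(1+\xi_\sigma\xi_{\sigma'})^h-1\le h\delta^4\cos^2\theta+\sum_{j\ge2}\binom hj\delta^{2j}.\tag{7}$$

If $h\sim\mathrm{Poi}(\lambda)$ and $\lambda\delta^2\le1$, then $\mathbb E\binom hj=\lambda^j/j!$. The mean of the right-hand side of Eq. (7) is then at most

$$\delta^4(\lambda\cos^2\theta+\lambda^2).\tag{8}$$

Let $\mathbf n$ record the number of draws in the block from each source. Given the type of the block, its law does not depend on $y$, the phase or the sign. In a light block, the mean numbers of scored draws, of all demonstrations and of draws per candidate are

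$$\lambda_c\lesssim L/K,\qquad\lambda_d\lesssim N/K,\qquad\lambda_a\lesssim M/K.$$

Let $Q_{y,\mathbf n}$ be the conditional law of the observations in a light block, and let $Q_{*,\mathbf n}$ be this law with $\delta=0$. Neither the positions nor the scores depend on $b$. Hence $Q_{*,\mathbf n}$ is also the conditional law in a heavy block.

For each prior we choose an event $E$ outside which $P_0$ and $P_1$ agree, and we bound

$$\chi_{y,\mathbf n}=\int_E\frac{(dQ_{y,\mathbf n}-dQ_{*,\mathbf n})^2}{dQ_{*,\mathbf n}}.$$

The expectations below are over $\mathbf n$ in a light block. We assume $\lambda_a\delta^2\le1$ for priors I and II, and $\lambda_d\delta^2\le1$ for priors III and IV.

*Prior I.* Let $E$ be the event that the block contains a scored draw, and reveal $\theta$ on $E$. Outside $E$ the laws agree, because $(\theta,\theta+\sigma\delta)$ is exchangeable. On $E$, given $\theta$, only the draws from $\mu_{1-y}$ are perturbed, and their law is $\bar F_\theta$. By Eq. (8),

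$$\mathbb E\chi_{y,\mathbf n}\le\delta^4\min\{1,\lambda_c\}(\lambda_a+\lambda_a^2).$$

*Priors II and IV.* Let $E$ be the whole space. The scores are constant and $\cos\theta=0$. The perturbed draws are those from $\mu_{1-y}$ under prior II, and the demonstrations for $y=1$ under prior IV. So $\mathbb E\chi_{y,\mathbf n}$ is at most $\delta^4\lambda_a^2$ and $\delta^4\lambda_d^2$, respectively.

*Prior III.* Put $\theta=\phi+y\sigma\delta$. The first state has score $1/(16f(\theta))$, and the second has score $0$. Let $E$ be the event that a scored draw falls on the first state, and reveal $\theta$ on $E$. Outside $E$, the observations do not depend on $y$.

Suppose the block has $d$ demonstrations, of which $i$ are scored. For a list of positions in $E$, delete the first scored draw that lies on the first state, and call the remaining list $\omega$. The deleted draw contributes a factor $f(\phi)$ to the likelihood. This factor cancels the denominator of the prior density $c_3/f(\phi)$.

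The joint density of $\theta$ and the list is therefore $c_3F_\theta(\omega)$ for $y=0$ and $c_3\bar F_\theta(\omega)$ for $y=1$, with $h=d-1$. Each $\omega$ arises from at most $i$ lists. Let $\psi(h)$ be the right-hand side of Eq. (7) with $\cos^2\theta$ replaced by $1$. Then $\chi_{y,\mathbf n}\lesssim i\,\psi(d-1)$. The Poisson identity $\mathbb E[i\,\psi(d-1)]=\lambda_c\mathbb E\psi(d)$ gives

$$\mathbb E\chi_{y,\mathbf n}\lesssim\delta^4\lambda_c(\lambda_d+\lambda_d^2).$$

Under all four priors, $\chi_{y,\mathbf n}=0$ unless the total number of draws $|\mathbf n|$ is at least two.

**Step 4: masking by heavy blocks.** Let $P_*$ be the block law with $\delta=0$. On the event that the counts equal $\mathbf n$,

$$P_y-P_*=\Pr(\text{light},\mathbf n)(Q_{y,\mathbf n}-Q_{*,\mathbf n}),\qquad P_*=\Pr(\mathbf n)Q_{*,\mathbf n}.$$

Since $P_0$ and $P_1$ agree outside $E$,

$$H^2(P_0,P_1)\le2\sum_y\int_E\frac{(dP_y-dP_*)^2}{dP_*}=2\sum_y\sum_{\mathbf n}\Pr(\text{light},\mathbf n)\Pr(\text{light}\mid\mathbf n)\chi_{y,\mathbf n}.$$

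If $\bar m\le B$, a heavy block has $O(1)$ draws in expectation. Each light intensity is $\bar m/B$ times the corresponding heavy intensity. For $|\mathbf n|\ge2$, Bayes' rule thus gives

$$\Pr(\text{light}\mid\mathbf n)\lesssim\frac B{\bar m}\Big(\frac{\bar m}B\Big)^{|\mathbf n|}\lesssim\frac{\bar m}K.$$

If $\bar m>B$, the bound $\Pr(\text{light}\mid\mathbf n)\lesssim\bar m/K$ is trivial. In all cases,

$$B\,H^2(P_0,P_1)\lesssim\delta^4\min\Big\{1,\frac{\bar m}K\Big\}\cdot\begin{cases}\ell M\max\{M,K\}/K^2&\text{(I)},\\ M^2/K&\text{(II)},\\ LN\max\{N,K\}/K^2&\text{(III)},\\ N^2/K&\text{(IV)}.\end{cases}\tag{9}$$

We now use the identity $t=\min\{1,\bar m/K\}\max\{m,K\}$.

- Suppose $M\le\max\{N,K\}$, so that $\max\{M,K\}=\max\{m,K\}$. Use prior I if $\ell\le M$ and prior II otherwise. The right-hand side of Eq. (9) equals $\delta^4kMt/K^2$. Let $\delta$ be a small multiple of $\min\{1,(K^2/(kMt))^{1/4}\}$. Since $t\ge M$ and $k\ge1$, the quantity $M\delta^2/K$ is small, as Step 3 requires. Lemma B.1 gives a lower bound of order $\delta$ for both tasks.
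- Suppose $N\le M$. Use prior III if $L\le K$ and prior IV otherwise. The right-hand side of Eq. (9) equals $\delta^4kNt/K^2$. Let $\delta$ be a small multiple of $\min\{1,(K^2/(kNt))^{1/4}\}$. Since $t\ge N$ and $k\ge1$, the quantity $N\delta^2/K$ is small, as Steps 2 and 3 require. Lemma B.1 gives a lower bound of order $\delta$ for certification.

This completes the proof for certification. For selection, it remains to obtain the middle term, and the last term when $M>\max\{N,K\}$.

**Step 5: the remaining terms for selection.** Each block now has states $x_1,x_2,x_1',x_2'$ and scale $b=\eta/B$. For $j=0,1$, let

$$(\mu_j(x_1),\mu_j(x_2))=b\big(1+(-1)^j\sigma\delta,\ 1-(-1)^j\sigma\delta\big),\qquad\mu_j(x_i')=0.$$

Draw $Z_1,Z_2$ independently with density $2\sin^2(\pi z)$ on $[0,1]$. Set

$$\nu(x_i)=2be^{Z_i},\qquad\nu(x_i')=8b-2be^{Z_i}.$$

All totals are deterministic and $\mathrm{TV}(\mu_0,\mu_1)=2\eta\delta$. Conditions 1 and 2 of Lemma B.1 therefore hold with $\varepsilon=\eta\delta/2$.

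Given $y$ and $\sigma$, the demonstrations and the candidates' draws are independent. The former have a law $D_\pm$ determined by $(-1)^y\sigma$, and the latter have a law $A_\pm$ determined by $\sigma$. Hence

$$P_0-P_1=\tfrac12(D_+-D_-)\otimes(A_+-A_-),\qquad P_0+P_1=\tfrac12(D_++D_-)\otimes(A_++A_-).$$

For any two laws, $H^2(P,Q)\le\int(dP-dQ)^2/(dP+dQ)\le2H^2(P,Q)$. It follows that

$$H^2(P_0,P_1)\le2H^2(D_+,D_-)\,H^2(A_+,A_-).\tag{10}$$

The Hellinger bound for Poisson laws gives $H^2(A_+,A_-)\lesssim\min\{1,\delta^2M/K\}$.

To bound the other factor, treat each pair $\{x_i,x_i'\}$ separately. Reveal $r(x_i)$ whenever a scored draw falls in the pair. If there is no such draw, the observations do not depend on the sign.

Otherwise, suppose the pair contains $d$ demonstrations. Let $\Phi(z,\omega)$ be the joint density of $Z_i$ and their positions, extended by zero for $z\notin[0,1]$. Each position equals $x_i$ with probability $e^z/4\in[1/4,3/4]$, so each has bounded Fisher information about $z$. The square root of the prior density has a bounded derivative and vanishes at both endpoints. Thus $\sqrt\Phi$ is absolutely continuous in $z$, and

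$$\sum_\omega\int(\partial_z\sqrt\Phi)^2\,dz\lesssim1+d.$$

We have $-\log(2r(x_i))=Z_i-\log(1\pm\delta)$. The two conditional laws are therefore translates in $z$ by $\log\frac{1+\delta}{1-\delta}\le3\delta$. Their squared Hellinger distance is at most the squared shift times the integral above, which is $O(\delta^2(1+d))$.

Averaging over the Poisson counts gives

$$H^2(D_+,D_-)\lesssim\delta^2\min\{1,L/K\}(1+N/K).$$

By Eq. (10),

$$B\,H^2(P_0,P_1)\lesssim\frac{\ell\max\{N,K\}}K\,\delta^2\min\Big\{1,\frac{\delta^2M}K\Big\}.$$

Condition 3 of Lemma B.1 thus holds when $\delta$ is a small multiple of either

$$\min\Big\{1,\Big(\frac K{\ell\max\{N,K\}}\Big)^{1/2}\Big\}\quad\text{or}\quad\min\Big\{1,\Big(\frac{K^2}{\ell M\max\{N,K\}}\Big)^{1/4}\Big\}.$$

The first choice gives the middle term of $\rho_{\rm sel}$. When $M>\max\{N,K\}$, we have $k=\ell$ and $t=\max\{N,K\}$, so the second choice gives the last term. ∎

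### B.4 Proof of Proposition 4.4

Use only light blocks, with

$$\mu_0=bg(\pi/2),\qquad\mu_1=bg(\pi/2+\sigma\delta),\qquad\nu=(6b,6b).$$

The proof of Lemma B.1 applies unchanged to binary labels. Conditions 1 and 2 hold with $\varepsilon\asymp\eta\delta$, because all totals are deterministic. The unlabeled draws and the candidate's draws depend on neither $y$ nor $\sigma$.

A labeled draw in a block has four possible outcomes. For $y=0$, their probabilities are $(2,2,4,4)/12$. For $y=1$, these probabilities change by $\sigma(-1,1,1,-1)(\sin\delta)/12$.

The calculation in Eq. (7), averaged over a $\mathrm{Poi}(\lambda_c)$ number of labeled draws, gives

$$H^2(P_0,P_1)\le\chi^2(P_1\|P_0)=\cosh\Big(\frac{\lambda_c\sin^2\delta}8\Big)-1\le\lambda_c^2\delta^4$$

whenever $\lambda_c\delta^2\le1$. Hence $B\,H^2(P_0,P_1)\lesssim L^2\delta^4/K$. Taking $\delta$ to be a small multiple of $\min\{1,(K/L^2)^{1/4}\}$ satisfies both this requirement and condition 3. ∎
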